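\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Differentially Private Online Submodular Maximization\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner selects at most $k$ of $n$ items in each of $T$ rounds and is paid by a monotone submodular function, which must be protected by differential privacy (DP). For streams fixed in advance, Perez-Salazar and Cummings gave an $(\eps,\delta)$-DP algorithm with expected $(1-1/e)$-regret $O(k^2\log n\sqrt{T\log(k/\delta)}/\eps)$.

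We give a polynomial-time algorithm with regret $O(k\log(en/k)\sqrt{T\log(2/\delta)}/\eps)$. Both its privacy and its regret guarantee hold against adaptive adversaries. In that model we prove a lower bound that matches up to a constant factor when $n\ge kT^2$ and $\delta$ is polynomially small. The lower bound holds for every constant approximation ratio and regardless of running time. For smaller ground sets we determine the optimal regret, up to logarithms, at every constant ratio below $1-1/e$. With bandit feedback, we give an $(\eps,0)$-DP algorithm whose $(1-1/e)$-regret is $\tO(nk^4/\eps)$, which is polylogarithmic in $T$.

The main algorithm samples from the maximizer of an entropy-regularized objective in which each user's contribution saturates. We show that $k$ samples from this distribution cost about as much privacy as one.
\end{abstract}

\section{Introduction}

A system that learns from its users also publishes what it has learned, since every list of recommendations is computed from the data of earlier visitors. Later visitors then react to these lists. Privacy and performance guarantees should therefore remain valid when the input depends on the system's own output. This paper determines the cost of such guarantees for online submodular maximization under a cardinality constraint.

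Submodular functions model selection problems in which an item is worth less once other items have been chosen. In the online problem there is a ground set $U$ of $n$ items. In round $t$ the learner chooses $S_t\subseteq U$ with $|S_t|\le k$ and then earns $f_t(S_t)$, where $f_t:2^U\to[0,1]$ is monotone and submodular. With \emph{full information} she may afterwards query $f_t$ anywhere. With \emph{bandit} feedback she sees only $f_t(S_t)$. An \emph{oblivious} adversary fixes the functions in advance, while an \emph{adaptive} adversary chooses $f_t$ after seeing $S_1,\dots,S_{t-1}$.

We measure performance by the $\alpha$-regret
\[
\R_T^{\alpha}=\alpha\cdot\OPT-\sum_{t=1}^T f_t(S_t),\qquad \OPT=\max_{|S|\le k}\sum_{t=1}^T f_t(S).
\]
The main case is $\alpha=1-1/e$, the best constant that is attainable offline in polynomial time unless P${}={}$NP \citep{feige}. Each $f_t$ is the data of one person. Differential privacy \citep{dmns} asks that replacing one function barely changes the distribution of $(S_1,\dots,S_T)$.

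\paragraph{Motivating Example.} A shop displays $k$ products, and customer $t$ clicks if the display meets a private set $C_t$ of products that interest him. Thus $f_t(S)=\min\{1,|S\cap C_t|\}$. If customers lose interest in products that have already been displayed many times, the stream is adaptive. Our lower bound uses only instances of this kind.

\subsection{Our Results}

The full-information algorithm of \citet{psc} runs $k$ copies of Hedge and has regret $O(k^2\log n\sqrt{T\log(k/\delta)}/\eps)$. One factor of $k$ comes from adding the regrets of the copies. The other comes from dividing the privacy budget among them. Advanced composition over all $kT$ draws lowers $k^2$ to $k^{3/2}$, but each user still pays for every draw. Running Hedge on all $\binom nk$ sets avoids this cost, but takes exponential time.

We draw all $k$ items from one distribution, which maximizes entropy plus a sum of \emph{truncated} linear rewards, one for each past user. A user who is already well served by the distribution has no influence on it. Any other user is affected by only a constant number of the $k$ draws, in a weighted sense. The difficulty is that truncation couples the users, so a change in one user's data also changes the influence of all the others. Lemma~\ref{lem:stab} controls this effect.

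The following statement summarizes Theorems~\ref{thm:priv}, \ref{thm:reg} and~\ref{thm:lower}.

\begin{theorem}[Informal]\label{thm:main}
With full information, Algorithm~\ref{alg:full} runs in polynomial time, is $(\eps,\delta)$-DP against adaptive adversaries, and against every such adversary satisfies
\[
\E[\R_T^{1-1/e}]\le \frac{8k\log(en/k)\sqrt{T\log(2/\delta)}}{\eps}.
\]
If $T\ge k$ is sufficiently large, $n\ge kT^2$ and $\delta\le(2kT)^{-4}$, then the minimum of this bound and $T$ is optimal up to a constant factor.
\end{theorem}

For bandit feedback, \citet{psc} obtained approximate DP and regret $O(k^2(n\log n)^{2/3}T^{2/3}\sqrt{\log(k/\delta)}/\eps)$. Theorem~\ref{thm:bandit} gives pure DP and removes the polynomial dependence on $T$. Throughout, $\tO$ and $\widetilde\Theta$ hide factors polylogarithmic in $n$ and $T$.

\begin{theorem}[Informal]
With bandit feedback, Algorithm~\ref{alg:bandit} is $(\eps,0)$-DP against adaptive adversaries and satisfies
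\[
\E[\R_T^{1-1/e}]=\tO\left(\min\left\{\frac{nk^4}{\eps},\ \Big(\frac{nk^2}{\eps}\Big)^{1/3}T^{2/3}\right\}\right).
\]
\end{theorem}

Section~\ref{sec:small} treats small ground sets with full information. For every constant $0<\alpha<1-1/e$, under the hypotheses of Theorem~\ref{thm:lower}, the optimal $\alpha$-regret against adaptive adversaries is
\begin{equation}\label{eq:minimax}
\widetilde\Theta\left(\min\left\{T,\ \frac{k\sqrt{T\log(1/\delta)}}{\eps},\ \frac{\sqrt{nk\log(1/\delta)}}{\eps},\ \frac n\eps\right\}\right).
\end{equation}
This includes pure DP, where the rate is $\widetilde\Theta(\min\{T,n/\eps\})$. Gaps polynomial in $k$ remain at ratio exactly $1-1/e$ when $n<kT$, and for bandit feedback under pure DP.

\subsection{Related Work}

Online submodular maximization was introduced by \citet{sg}. Recently, \citet{nt} reduced it to linear optimization over a single simplex, building on the non-oblivious potentials of \citet{fw}, and obtained non-private bandit regret $O(k\sqrt{nT\log(n/k)})$. Our Lemma~\ref{lem:lin} is a sample-wise form of their linearization. We also follow them in paying for exploration with the gap between $1-(1-1/k)^k$ and $1-1/e$. Truncated concave relaxations were used in online learning, without privacy, by \citet{salem}.

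The private online problem was studied by \citet{psc} and, for matroid and knapsack constraints, by \citet{sf}. Offline, \citet{gupta} showed that the $k$ steps of private greedy need not be charged separately, because one user's total gain is bounded. That observation motivates our truncation, although the analysis here is different.

The case $k=1$ is private prediction from experts. For oblivious adversaries, work of \citet{afkt} and \citet{aklt} led to the regret bound $\tO(\sqrt T+1/\eps)$ of \citet{few}. Inserting that algorithm into the framework of \citet{psc}, with advanced composition, gives $\tO(k\sqrt T+k^{3/2}\sqrt{\log(1/\delta)}/\eps)$. For small $\eps$ this is below the bound of Theorem~\ref{thm:main}. It holds only for oblivious streams, and our lower bound shows that this restriction is necessary.

For adaptive adversaries and $k=1$, \citet{afkt} proved that regret is linear when $\eps$ is below roughly $T^{-1/2}$, by penalizing experts that have been played. \citet{liye} made the informative rounds sparse and deduced the bound $\Omega(\min\{T,\sqrt T/(\eps\log T)\})$. We use both ideas. We combine them with fingerprinting \citep{buv}, the Beta prior of \citet{su17}, and the group-privacy argument of \citet{su16}. This yields the optimal dependence on $k$, $n$ and $\delta$, and removes the $\log T$ loss.

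Our bandit and small-$n$ algorithms use tree aggregation \citep{dnpr,css}, which \citet{as} combined with Hedge and \citet{jrss} analyzed for adaptive inputs.

\section{Preliminaries}

We assume $1\le k\le n$, $0<\eps\le1$ and $0\le\delta<1$. Logarithms are natural, and $L=\log(2/\delta)$, with $L=\infty$ if $\delta=0$. We write $f(a\mid S)=f(S\cup\{a\})-f(S)$.

\begin{definition}[Monotone submodularity]
A function $f:2^U\to\mathbb R$ is monotone submodular if $f(a\mid A)\ge f(a\mid B)\ge0$ for all $A\subseteq B\subseteq U$ and $a\in U$.
\end{definition}

All payoff functions are monotone submodular, take values in $[0,1]$, and vanish on $\emptyset$. An \emph{adversary} is a rule that maps each history $(S_1,\dots,S_{t-1})$ to such a function $f_t$. Randomized adversaries are handled by conditioning on their coins. Two adversaries are \emph{neighboring} if, along every sequence $S_1,\dots,S_T$, their functions differ in at most one round.

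\begin{definition}[Differential privacy with adaptive inputs; see \citealp{jrss}]
A learner is $(\eps,\delta)$-DP if the laws $P,Q$ of $(S_1,\dots,S_T)$ against any two neighboring adversaries satisfy $P(\mathcal E)\le e^\eps Q(\mathcal E)+\delta$ for all events $\mathcal E$.
\end{definition}

Restricting to oblivious adversaries gives the definition of \citet{psc}, so our upper bounds also hold in their model. If two adversaries agree outside a fixed set of $q$ rounds, then changing these rounds one at a time gives \emph{group privacy}:
\begin{equation}\label{eq:group}
P(\mathcal E)\le e^{q\eps}\big(Q(\mathcal E)+q\delta\big).
\end{equation}

We use the following version of the moment method for composition \citep{bs}. It is proved in Appendix~\ref{app:comp}.

\begin{lemma}\label{lem:comp}
Let $\delta>0$. Let $P,Q$ be two laws of a finite sequence of draws, each draw having a positive conditional density given the earlier ones. Let $u_i$ be the logarithm of the ratio of the $P$- and $Q$-conditional densities at the $i$-th draw. Suppose that on every outcome
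\[
\max_i|u_i|\le\frac{\eps}{2L}\qquad\text{and}\qquad \sum_i\E_P[u_i^2\mid\text{earlier draws}]\le\frac{\eps^2}{8L}.
\]
Then $P(\mathcal E)\le e^\eps Q(\mathcal E)+\delta/2$ for all events $\mathcal E$.
\end{lemma}

All our algorithms maintain a point of $\K=\{x\in\mathbb R_{\ge0}^U:\sum_a x(a)=k\}$. To \emph{sample a chain from $x$} means to draw $a^1,\dots,a^k$ independently from $x/k$ and to set $S^i=\{a^1,\dots,a^i\}$, with $S^0=\emptyset$. With the convention $0^0=1$, let
\[
w_i=\frac1k\Big(1-\frac1k\Big)^{k-i},\qquad \alpha_k=\sum_{i=1}^kw_i=1-\Big(1-\frac1k\Big)^k .
\]
Comparing the power series of the logarithms gives $(1-1/k)^k\le e^{-1}(1-1/(2k))$, so
\begin{equation}\label{eq:gap}
\alpha_k\ge1-\frac1e+\frac1{6k}.
\end{equation}
Given a function $f$ and a chain, define $g\in[0,1]^U$ and $c\ge0$ by
\begin{equation}\label{eq:g}
g(a)=\sum_{i=1}^kw_i\,f(a\mid S^{i-1}),\qquad c=\sum_{i=1}^kw_i\,f(S^{i-1}).
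\end{equation}
We write $g_t,c_t$ for these quantities in round $t$, and $\one_O$ for the indicator vector of a set $O$. The next lemma is proved in Appendix~\ref{app:lin}.

\begin{lemma}[cf.\ \citealp{nt}]\label{lem:lin}
For every chain and every $O\subseteq U$, we have $\alpha_kf(O)\le c+\ip g{\one_O}$. If $f$ is fixed and the chain is sampled from $x\in\K$, then $\E[c+\ip gx]=\E f(S^k)$.
\end{lemma}

\section{Full Information Setting}\label{sec:full}

In this section $\delta>0$. We may assume $L\le T$, since otherwise always playing $\emptyset$ meets the claimed guarantees.

Let $\phi:[0,\infty)\to\mathbb R$ be the concave function with $\phi(0)=0$ and $\phi'(z)=\min\{1,\max\{0,2-z\}\}$. Its derivative is nonincreasing and $1$-Lipschitz, and
\begin{equation}\label{eq:phi}
\min\{z,1\}\le\phi(z)\le z,\qquad 0\le\phi'(z)\sqrt z\le1 .
\end{equation}
Let $H(x)=-\sum_ax(a)\log x(a)$. For a list $G$ of vectors in $[0,1]^U$, define
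\[
x[G]=\operatorname*{arg\,max}_{x\in\K}\Big\{H(x)+\eta\sum_{v\in G}\phi(\ip vx)\Big\}.
\]
The maximizer is unique by strict concavity. It has positive coordinates because $-z\log z$ has infinite slope at $0$. Algorithm~\ref{alg:full} recomputes this point in every round, so the influence of each past user is determined by how well the \emph{current} point serves that user.

\begin{algorithm}[ht]
\textbf{Initialize:} $\eta=\eps/(8\sqrt{TL})$.\\
\For{$t=1,\dots,T$}{
Compute $x_t=x[g_1,\dots,g_{t-1}]$.\\
Sample a chain $S_t^0,\dots,S_t^k$ from $x_t$ and play $S_t=S_t^k$.\\
Compute $g_t$ from $f_t$ and this chain by \eqref{eq:g}.
}
\caption{\textsc{SaturatedLeader}$(k,\eps,\delta)$}\label{alg:full}
\end{algorithm}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg:full} is $(\eps,\delta/2)$-DP against adaptive adversaries.
\end{theorem}

\begin{theorem}\label{thm:reg}
Against every adaptive adversary, Algorithm~\ref{alg:full} satisfies
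\[
\E[\R_T^{1-1/e}]\le\E[\R_T^{\alpha_k}]\le\frac{8k\log(en/k)\sqrt{T\log(2/\delta)}}{\eps}.
\]
\end{theorem}

Both theorems rest on the following stability estimate, in which square roots and logarithms act coordinatewise.

\begin{lemma}\label{lem:stab}
Let $G$ be a list of at most $T$ vectors in $[0,1]^U$, and let $g\in[0,1]^U$. Then $y=x[G]$ and $x=x[G,g]$ satisfy
\[
\|\sqrt x-\sqrt y\|_2\le\frac\eta2,\qquad \|\log x-\log y\|_\infty\le\eta\Big(1+\frac{\sqrt{\eta T}}2\Big).
\]
\end{lemma}

The first bound does not depend on $k$, although $x$ and $y$ have total mass $k$. The proof, in Appendix~\ref{app:stab}, subtracts the optimality conditions of $x$ and $y$. This gives a single inequality that controls both the distance between the points and the total change in the influence of the other users.

\paragraph{Proof of Theorem~\ref{thm:priv}}
We prove privacy of the full sequence of $kT$ draws, of which the output is a function. Fix two neighboring adversaries and an outcome of the draws. The vector $g_t$ depends only on $f_t$ and the draws of round $t$. Hence the two resulting lists $(g_t)$ and $(g_t')$ differ in at most one position. In each round, the points $x_t$ and $x_t'$ are therefore equal, or each is obtained by adding one vector to a common list. Lemma~\ref{lem:stab} and the triangle inequality give, for $u=\log x_t-\log x_t'$,
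\[
\|\sqrt{x_t}-\sqrt{x_t'}\|_2\le\eta,\qquad\|u\|_\infty\le\eta(2+\sqrt{\eta T}).
\]
Put $r=\sqrt{L/T}\le1$, so that $\eta=\eps r/(8L)$ and $\eta T\le1/(8r)$. Then
\[
\|u\|_\infty\le\frac{\eps}{8L}\big(2r+\sqrt{r/8}\big)\le\frac\eps{2L}\le1 .
\]
A draw $a$ in round $t$ has log-likelihood ratio $u(a)$. Since $z^2\le8(1-e^{-z/2})^2$ for $|z|\le1$, its conditional second moment is
\[
\frac1k\sum_ax_t(a)u(a)^2\le\frac8k\|\sqrt{x_t}-\sqrt{x_t'}\|_2^2\le\frac{8\eta^2}k .
\]
The sum over all $kT$ draws is at most $8\eta^2T=\eps^2/(8L)$, so Lemma~\ref{lem:comp} applies. \qed

\paragraph{Proof of Theorem~\ref{thm:reg}}
Fix an execution, and let $O$ be an optimal set for it with $|O|=k$. Put $\phi_t(x)=\phi(\ip{g_t}x)$ and $\Psi_t=H+\eta\sum_{t'<t}\phi_{t'}$. Let $x_t$ denote the maximizer of $\Psi_t$ also for $t=T+1$. Then $\Psi_{t+1}(x_{t+1})\le\Psi_t(x_t)+\eta\phi_t(x_{t+1})$. We sum these inequalities, as in the be-the-leader argument of \citet{kv}. Since $\Psi_1(x_1)=k\log(n/k)$, $H(\one_O)=0$ and $\Psi_{T+1}(\one_O)\le\Psi_{T+1}(x_{T+1})$, we obtain
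\[
\sum_t\phi_t(\one_O)\le\frac{k\log(n/k)}\eta+\sum_t\phi_t(x_{t+1}).
\]
By the triangle inequality in $\ell_2$ and Lemma~\ref{lem:stab},
\[
\big|\sqrt{\ip{g_t}{x_{t+1}}}-\sqrt{\ip{g_t}{x_t}}\big|\le\|\sqrt{x_{t+1}}-\sqrt{x_t}\|_2\le\eta/2 .
\]
The map $z\mapsto\phi(z^2)$ is $2$-Lipschitz by \eqref{eq:phi}, so $\phi_t(x_{t+1})\le\phi_t(x_t)+\eta\le\ip{g_t}{x_t}+\eta$.

Truncation does not harm the comparison with $O$. Indeed, $f_t(O)\le1$ and Lemma~\ref{lem:lin} give
\[
\alpha_kf_t(O)-c_t\le\min\{1,\ip{g_t}{\one_O}\}\le\phi_t(\one_O).
\]
Thus, on every execution,
\[
\alpha_k\OPT\le\sum_t\big(c_t+\ip{g_t}{x_t}\big)+\frac{k\log(n/k)}\eta+\eta T .
\]
Both $f_t$ and $x_t$ are determined before the draws of round $t$. By Lemma~\ref{lem:lin}, the sum has expectation $\E\sum_tf_t(S_t)$. The theorem follows because $\eta T\le1/\eta=8\sqrt{TL}/\eps$. \qed

\paragraph{Running time.}
Computing $g_t$ takes $O(nk)$ value queries. The explicit function $\Psi_t$ is $(1/k)$-strongly concave in $\ell_1$ on $\K$. Hence the ellipsoid method finds a point of $\K$ within $\ell_1$-distance $\delta/(4T^2)$ of $x_t$ in time polynomial in $n$, $T$ and $L$. Using these points changes the law of all the draws by at most $\delta/(8T)$ in total variation. This implementation is $(\eps,\delta)$-DP, because $(1+e)\delta/8\le\delta/2$. Its expected regret is larger by at most $1$, and $\eta T+1\le1/\eta$, so Theorem~\ref{thm:reg} still holds.

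\section{Lower Bound}\label{sec:lower}

The following bound applies to full-information learners with unlimited computation, and therefore also to bandit learners.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1]$ there are $c_0,C_0>0$ with the following property. Let $D=\min\{T,n/k\}$, and suppose that $k\le T$, $D\ge C_0\log(2kT)$ and $0\le\delta\le(2kT)^{-4}$. For every $(\eps,\delta)$-DP learner there is an adaptive adversary with
\[
\E[\R_T^\alpha]\ge c_0\min\left\{T,\ \frac k\eps\,\log\Big(2+\frac n{kT}\Big)\sqrt{D\min\{D,\log(1/\delta)\}}\right\}.
\]
\end{theorem}

If $n\ge kT^2$, then $D=T$ and $n/(kT)\ge\sqrt{n/k}$. This gives the optimality claim in Theorem~\ref{thm:main}.

The adversary runs $k$ separate selection problems and retires items that are played too often. The learner does not know which problem is scored next, so she must keep producing good items for most of them. Doing so would correlate her output with individual users more strongly than privacy permits.

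\paragraph{Parameters.} Let $\kappa=\alpha/96$ and $d=\lfloor n/k\rfloor$, and set
\begin{gather*}
\beta=\max\{1/\kappa,\log_2(d/T)\},\qquad D_0=d2^{-\beta}=\min\{d2^{-1/\kappa},T\},\qquad h=\lceil200T/D_0\rceil,\\
\Lambda=\min\{\log(1/\delta),\kappa^2D_0/201\},\qquad W=\lfloor\Lambda/(2\eps)\rfloor,\qquad\rho=\sqrt{h\Lambda/T},\\
\nu=\min\{T/k,\ \kappa\beta W/\rho,\ \kappa^2W/\rho^2\}.
\end{gather*}
We have $D_0\ge2^{-1-1/\kappa}D$. For large enough $C_0$ it follows that $\Lambda\ge4\log(2kT)\ge2$ and $D_0\ge400$. Since $h\le201T/D_0$,
\begin{equation}\label{eq:par}
W\ge\max\Big\{1,\frac\Lambda{4\eps}\Big\},\qquad\frac1T\le\rho^2\le\frac{201\Lambda}{D_0}\le\kappa^2,\qquad\nu\ge1 .
\end{equation}

\paragraph{The adversary.} Fix disjoint blocks $U_1,\dots,U_k\subseteq U$ of size $d$. Independently for each item $a$ in these blocks, draw $\theta_a\sim\mathrm{Beta}(1,\beta)$ and then independent bits $X_{j,a}\sim\mathrm{Bernoulli}(\theta_a)$ for $j=1,\dots,T+1$.

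Independently of these, draw an i.i.d.\ \emph{schedule} $b_1,\dots,b_T$. Each $b_t$ equals each $b\in[k]$ with probability $\nu/T$, and equals $0$ otherwise. Put
\[
N_b=|\{t:b_t=b\}|,\qquad j_b(t)=1+\big\lfloor|\{t'<t:b_{t'}=b\}|/W\big\rfloor .
\]
Then $\E N_b=\nu$ and $\E N_b^2\le\nu+\nu^2\le2\nu^2$.

An item is \emph{live} in round $t$ if it lies in fewer than $h$ of $S_1,\dots,S_{t-1}$. If $b_t=0$, then $f_t=0$. If $b_t=b\in[k]$, then
\[
f_t(S)=\min\{1,|S\cap C_t|\},\qquad C_t=\{a\in U_b:\ a\text{ is live in round $t$ and }X_{j_b(t),a}=1\}.
\]
Thus each row $(X_{j,a})_{a\in U_b}$ is used in at most $W$ rounds.

We need two lemmas, proved in Appendices~\ref{app:opt} and~\ref{app:score}. The first says that a good comparator survives. The second says that a private learner cannot correlate much with any one row.

\begin{lemma}\label{lem:opt}
For every learner, $\E[\OPT]\ge k\nu/8$.
\end{lemma}

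\begin{lemma}\label{lem:score}
Let the learner be $(\eps,\delta)$-DP. Condition on the schedule, and fix $b$ and $j$. For $a\in U_b$, let $\omega_a\in[0,h]$ be functions of $(S_1,\dots,S_T)$ with $\sum_a\omega_a\le kT$. Then
\[
\E\sum_{a\in U_b}\omega_a(X_{j,a}-\theta_a)\le1+\E\sqrt{h\Lambda\textstyle\sum_a\omega_a}.
\]
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:lower}}
Let $I_{t,a}$ indicate that $a\in S_t$ and $a$ is live in round $t$. Then $\sum_tI_{t,a}\le h$, and the totals $M_b=\sum_t\sum_{a\in U_b}I_{t,a}$ satisfy $\sum_bM_b\le kT$. For $j\le m_b:=1+\lfloor N_b/W\rfloor$, define
\[
Y_{b,j}=\sum_{a\in U_b}\ \sum_{t:\,j_b(t)=j}I_{t,a}(X_{j,a}-\theta_a),\qquad
Z_{b,j}=\sum_{a\in U_b}\ \sum_{t:\,j_b(t)\ge j}I_{t,a}(X_{j,a}-\theta_a).
\]
The variable $b_t$ is independent of $(X,b_1,\dots,b_{t-1},S_1,\dots,S_t)$. Therefore
\begin{equation}\label{eq:alg}
\E\sum_tf_t(S_t)\le\frac\nu T\,\E\sum_{t,b}\sum_{a\in U_b}I_{t,a}X_{j_b(t),a}
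=\frac\nu T\Big(\E\sum_{t,a}I_{t,a}\theta_a+\E\sum_{b,j}Y_{b,j}\Big).
\end{equation}

To handle the first term, fix $t$. Condition on the schedule, on the learner's coins, and on the rows $j\le j_b(t)$ of every block $b$. These determine every $I_{t,a}$. For $a\in U_b$, the posterior mean of $\theta_a$ is $(1+\sum_{j\le j_b(t)}X_{j,a})/(1+\beta+j_b(t))$. Hence
\[
(1+\beta)\E[I_{t,a}\theta_a]=\E\Big[I_{t,a}\Big(1+\sum_{j\le j_b(t)}(X_{j,a}-\theta_a)\Big)\Big].
\]
Summing over $t$ and $a$ gives
\begin{equation}\label{eq:finger}
(1+\beta)\,\E\sum_{t,a}I_{t,a}\theta_a\le kT+\E\sum_{b,j}Z_{b,j}.
\end{equation}

Let $m=1+\nu/W$, so that $\E m_b\le m$ and $\E m_b^2\le2m^2$. The choice of $\nu$ and \eqref{eq:par} give $m\rho\le\kappa(1+\beta)$ and $m\rho^2\le2\kappa^2$. Each $Y_{b,j}$ and $Z_{b,j}$ has the form treated in Lemma~\ref{lem:score}. The weights in $Z_{b,j}$ sum to at most $M_b$, and the weights in all the $Y_{b,j}$ together sum to at most $kT$. Using that lemma, Cauchy--Schwarz and $1/T\le\rho^2\le\rho$, we get
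\begin{align*}
\E\sum_{b,j}Z_{b,j}&\le km+\E\sum_bm_b\sqrt{h\Lambda M_b}\le km+\sqrt{2km^2\cdot h\Lambda kT}\le3kTm\rho\le3\kappa(1+\beta)kT,\\
\E\sum_{b,j}Y_{b,j}&\le km+\sqrt{km\cdot h\Lambda kT}\le kT\big(m\rho^2+\rho\sqrt m\big)\le2\kappa kT .
\end{align*}
Since $1/(1+\beta)\le\kappa$, inequalities \eqref{eq:alg} and \eqref{eq:finger} bound the learner's expected payoff by $6\kappa k\nu=\alpha k\nu/16$. By Lemma~\ref{lem:opt}, $\E[\R_T^\alpha]\ge\alpha k\nu/16$. The same bound then holds for some fixed choice of the adversary's coins.

It remains to estimate $k\nu$, with constants that may depend on $\alpha$. By \eqref{eq:par},
\[
k\nu=\Omega\big(\min\{T,\ k\beta\sqrt{D_0\Lambda}/\eps,\ kD_0/\eps\}\big).
\]
If $D_0=T$, the third term is at least the first. Otherwise $\beta=1/\kappa$, and the third term is at least $\kappa$ times the second because $\Lambda\le D_0$. So it can be dropped. Finally, $\beta=\Omega(\log(2+n/(kT)))$, $D_0=\Omega(D)$ and $\Lambda=\Omega(\min\{D,\log(1/\delta)\})$. \qed

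\section{Bandit Setting}\label{sec:bandit}

When $T$ is large compared with $n$, the learner can afford a private counter for every item. We describe a subroutine \textsc{NoisyHedge}$(s,\xi,\eps,\delta)$ that does this, where $s\ge1$ and $0<\xi\le1$. In round $t$ it outputs $y_t\in\K$ and then receives $v_t\in[0,1]^U$ with $\|v_t\|_1\le s$. Let $V_t=v_1+\dots+v_t$, and set
\[
\ell=1+\lfloor\log_2T\rfloor,\qquad\tau=\frac{\min\{2s\ell,4\sqrt{s\ell L}\}}\eps,\qquad B=\ell\tau\log(2nT^2),\qquad\eta'=\frac\xi{1+2B}.
\]
When a dyadic interval $\{(i-1)2^j+1,\dots,i2^j\}\subseteq[T]$ ends, the subroutine records the sum of the $v_t$ over it, with independent Laplace noise of scale $\tau$ added to each coordinate. Let $\widetilde V_t$ be the sum of the at most $\ell$ records given by the binary expansion of $t$. The point $y_t\in\K$ is proportional to $\exp(\eta'\widetilde V_{t-1})$. The next lemma is proved in Appendix~\ref{app:hedge}.

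\begin{lemma}\label{lem:hedge}
Suppose a learner uses \textsc{NoisyHedge} together with independent coins. Suppose that $S_t$ is determined by the coins and $y_t$, and that $v_t$ is determined by the coins, $y_t$ and $f_t$. Then the learner is $(\eps,\delta)$-DP, and against every adaptive adversary
\[
\E\Big[(1-\xi)\max_{|O|=k}\ip{V_T}{\one_O}-\sum_t\ip{v_t}{y_t}\Big]\le A:=k+\frac{k\log(n/k)}{\eta'}=\tO\Big(\frac{k\min\{s,\sqrt{sL}\}}{\xi\eps}\Big).
\]
\end{lemma}

Algorithm~\ref{alg:bandit} feeds the subroutine with values observed in exploration rounds, as in \citet{sg}.

\begin{algorithm}[ht]
\textbf{Initialize:} \textsc{NoisyHedge}$(1,\xi,\eps,0)$ with $\xi=\gamma/(4k)$.\\
\For{$t=1,\dots,T$}{
Receive $y_t$ and sample a chain $S_t^0,\dots,S_t^k$ from it.\\
With probability $1-\gamma/2$, play $S_t=S_t^k$ and feed back $v_t=0$.\\
Otherwise draw $i\in[k]$ with probability $w_i/\alpha_k$ and $a\in U$ uniformly, play $S_t=S_t^{i-1}\cup\{a\}$, and feed back $v_t=f_t(S_t)\one_{\{a\}}$.
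}
\caption{\textsc{CounterBandit}$(k,\eps,\gamma)$}\label{alg:bandit}
\end{algorithm}

\begin{theorem}\label{thm:bandit}
For $\gamma\in(0,1]$, Algorithm~\ref{alg:bandit} is $(\eps,0)$-DP, and against every adaptive adversary
\[
\E[\R_T^{(1-\gamma)\alpha_k}]=\tO\Big(\frac{nk^2}{\gamma^2\eps}\Big).
\]
\end{theorem}

By \eqref{eq:gap}, the choice $\gamma=1/(6k)$ gives $(1-1/e)$-regret $\tO(nk^4/\eps)$. For any $\gamma$ we also have $\R_T^{1-1/e}\le\R_T^{(1-\gamma)\alpha_k}+\gamma T$. Taking $\gamma=(nk^2/(\eps T))^{1/3}$ gives $\tO((nk^2/\eps)^{1/3}T^{2/3})$, and this bound is trivial if that value of $\gamma$ exceeds $1$.

\paragraph{Proof of Theorem~\ref{thm:bandit}}
Privacy follows from Lemma~\ref{lem:hedge}. Let $\mu=\gamma/(2\alpha_kn)$. Given the past and the chain of round $t$, the mean of $v_t(a)$ is $\bar v_t(a)=\mu(c_t+g_t(a))$. Put $\bar V=\sum_t\bar v_t$.

Since $v_t(a)\in[0,1]$, the conditional mean of $e^{-\xi v_t(a)}$ is at most $1-(1-e^{-\xi})\bar v_t(a)\le e^{-\xi(1-\xi)\bar v_t(a)}$. Hence $\E\exp(\xi[(1-\xi)\bar V(a)-V_T(a)])\le1$ for every $a$. Summing over $a$ and applying Jensen's inequality gives
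\[
\E\max_a\,[(1-\xi)\bar V(a)-V_T(a)]\le(\log n)/\xi .
\]
Let $O$ be a (random) optimal set of size $k$, and let $A'=A+k(\log n)/\xi$. By Lemma~\ref{lem:hedge},
\begin{equation}\label{eq:band}
\E\sum_t\ip{\bar v_t}{y_t}=\E\sum_t\ip{v_t}{y_t}\ge(1-2\xi)\E\ip{\bar V}{\one_O}-A'.
\end{equation}
Put $\Pi=\E\sum_tf_t(S_t^k)$ and $\Gamma=\E\sum_tc_t$. Lemma~\ref{lem:lin} shows that $\Gamma\le\Pi$, that the left side of \eqref{eq:band} equals $\mu(\Pi+(k-1)\Gamma)$, and that $\E\ip{\bar V}{\one_O}\ge\mu(\alpha_k\E[\OPT]+(k-1)\Gamma)$. Therefore
\[
\big(1+2\xi(k-1)\big)\Pi\ge(1-2\xi)\alpha_k\E[\OPT]-A'/\mu,
\]
and so $\Pi\ge(1-2\xi k)\alpha_k\E[\OPT]-A'/\mu$. The learner's expected payoff is at least $(1-\gamma/2)\Pi$. The theorem follows because $2\xi k=\gamma/2$ and $A'/\mu=\tO(nk^2/(\gamma^2\eps))$. \qed

\section{Extension to Small Ground Sets}\label{sec:small}

We return to full information and match Theorem~\ref{thm:lower} when $n<kT$. Fix $\gamma\in(0,1]$ and run \textsc{NoisyHedge}$(s,\xi,\eps,\delta)$ with $\xi=\gamma/2$ and $s=n/(\xi k)$. In round $t$, sample a chain from
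\[
x_t=(1-\xi)y_t+\xi\,(k/n)\one_U
\]
and play $S_t^k$. Feed back $v_t=g_t$ if $\ip{g_t}{x_t}\le1$, and $v_t=0$ otherwise. Every coordinate of $x_t$ is at least $1/s$, so $\|v_t\|_1\le s$ as required.

\begin{theorem}\label{thm:small}
This learner is $(\eps,\delta)$-DP, and against every adaptive adversary
\[
\E[\R_T^{(1-\gamma)\alpha_k}]=\tO\Big(\frac1\eps\min\Big\{\frac n{\gamma^2},\ \frac{\sqrt{nkL}}{\gamma^{3/2}}\Big\}\Big).
\]
\end{theorem}

With constant $\gamma$, this result and Theorems~\ref{thm:priv}--\ref{thm:lower} prove \eqref{eq:minimax}. With $\gamma=1/(6k)$, it gives $(1-1/e)$-regret $\tO(k^2\min\{n,\sqrt{nL}\}/\eps)$.

\paragraph{Proof of Theorem~\ref{thm:small}}
Privacy follows from Lemma~\ref{lem:hedge}. For every round $t$ and every set $O$,
\[
(1-\gamma)\alpha_kf_t(O)-c_t-\ip{g_t}{x_t}\le(1-\gamma)\ip{v_t}{\one_O}-\ip{v_t}{x_t}.
\]
If $\ip{g_t}{x_t}\le1$, this follows from Lemma~\ref{lem:lin}. Otherwise the left side is negative and the right side is zero. In both cases the right side is at most $(1-\xi)[(1-\xi)\ip{v_t}{\one_O}-\ip{v_t}{y_t}]$. Sum over $t$ with an optimal $O$ of size $k$, and take expectations. By Lemmas~\ref{lem:lin} and~\ref{lem:hedge}, the expected regret is at most $A$. Substituting $s$ and $\xi$ gives the bound. \qed

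\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

Let $\lambda=2L/\eps\ge1$, and let $\E_i$ denote expectation under $P$ given the draws before the $i$-th. We use $e^z\le1+z+z^2$ for $|z|\le1$. Since $\E_ie^{-u_i}=1$, this gives $\E_iu_i\le\E_iu_i^2$. Since $|\lambda u_i|\le1$, it then gives
\[
\E_ie^{\lambda u_i}\le1+(\lambda+\lambda^2)\E_iu_i^2\le\exp(2\lambda^2\E_iu_i^2).
\]
Thus $\exp(\lambda\sum_iu_i-2\lambda^2\sum_i\E_iu_i^2)$ has mean at most $1$, and so $\E_P\exp(\lambda\sum_iu_i)\le e^L$. By Markov's inequality, $P(\sum_iu_i>\eps)\le e^{L-\lambda\eps}=\delta/2$. Outside this event, the density of $P$ is at most $e^\eps$ times that of $Q$. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

Monotone submodularity gives $f(O)\le f(S^{i-1})+\sum_{a\in O}f(a\mid S^{i-1})$. Multiplying by $w_i$ and summing proves the first claim.

For the second, put $F_i=\E f(S^i)$. Since $a^i$ is independent of $S^{i-1}$, we have $\E\sum_ax(a)f(a\mid S^{i-1})=k(F_i-F_{i-1})$. Hence
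\[
\E[c+\ip gx]=\sum_{i=1}^k\Big(1-\frac1k\Big)^{k-i}\Big(F_i-\Big(1-\frac1k\Big)F_{i-1}\Big)=F_k,
\]
because the sum telescopes and $F_0=0$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

Put $u=\log x-\log y$ and $\sigma=\phi'(\ip gx)$. For $v\in G$, put $\Delta_v=\phi'(\ip vx)-\phi'(\ip vy)$. Both maximizers have positive coordinates, so subtracting their first-order conditions gives
\begin{equation}\label{eq:kkt}
u=\eta\sigma g+\eta\sum_{v\in G}\Delta_v\,v+\zeta\one_U
\end{equation}
for some $\zeta\in\mathbb R$. Let $J=\ip u{x-y}$, which is a sum of nonnegative terms. Since $\phi'$ is nonincreasing and $1$-Lipschitz, $\Delta_v\ip v{x-y}\le-\Delta_v^2$. Taking the inner product of \eqref{eq:kkt} with $x-y$, and using $\ip{\one_U}{x-y}=0$, yields
\[
J+\eta\sum_v\Delta_v^2\le\eta\sigma\ip g{x-y}.
\]
Let $U_+=\{a:x(a)>y(a)\}$. On this set, $(x(a)-y(a))/x(a)=1-e^{-u(a)}\le u(a)$. By Cauchy--Schwarz and $0\le g\le1$,
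\[
\ip g{x-y}\le\Big(\sum_{a\in U_+}g(a)^2x(a)\Big)^{1/2}\Big(\sum_{a\in U_+}\frac{(x(a)-y(a))^2}{x(a)}\Big)^{1/2}\le\sqrt{\ip gx\,J}.
\]
By \eqref{eq:phi}, $0\le\sigma\sqrt{\ip gx}\le1$. This is the step that uses truncation, and it gives
\begin{equation}\label{eq:energy}
J+\eta\sum_v\Delta_v^2\le\eta\sqrt J .
\end{equation}

In particular, $J\le\eta^2$. For $p,q>0$, Cauchy--Schwarz applied to $\int_q^pz^{-1/2}\,dz$ gives $4(\sqrt p-\sqrt q)^2\le(p-q)(\log p-\log q)$. Thus $\|\sqrt x-\sqrt y\|_2^2\le J/4\le\eta^2/4$, which is the first claim.

Since $\eta\sqrt J-J\le\eta^2/4$, inequality \eqref{eq:energy} also gives $\sum_v\Delta_v^2\le\eta/4$. Hence $\sum_v|\Delta_v|\le\sqrt{\eta T}/2$. The vectors $g$ and $v$ lie in $[0,1]^U$, so by \eqref{eq:kkt},
\[
\max_au(a)-\min_au(a)\le\eta+\eta\sum_v|\Delta_v|\le\eta\big(1+\sqrt{\eta T}/2\big).
\]
Finally, $\min_au(a)\le0\le\max_au(a)$, because $x$ and $y$ have the same total mass. This proves the second claim. \qed

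\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

Call $a\in U_b$ \emph{good} if $\sum_{t:\,b_t=b}X_{j_b(t),a}\ge N_b/4$. Condition on the schedule. The sum lies in $[0,N_b]$ and has mean $\theta_aN_b$ given $\theta_a$. So an item with $\theta_a\ge1/2$ is good with probability at least $1/3$. Since $\Pr(\theta_a\ge1/2)=2^{-\beta}$, the items are good independently, each with probability at least $2^{-\beta}/3$.

Call a block \emph{poor} if it has fewer than $D_0/6$ good items. By the Chernoff bound, this has conditional probability at most $e^{-D_0/24}\le1/4$. Hence $\E\sum_{b\text{ poor}}N_b\le k\nu/4$.

Call a block \emph{exhausted} if at least $D_0/6$ of its items are each played in $h$ or more rounds. At most $kT/h\le kD_0/200$ items are played that often, so at most $k/32$ blocks are exhausted. By Cauchy--Schwarz,
\[
\E\sum_{b\text{ exhausted}}N_b\le\sqrt{(k/32)\cdot2k\nu^2}=k\nu/4 .
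\]

Every block that is neither poor nor exhausted contains a good item that is live in all rounds. Choosing one such item from each of these blocks gives a feasible set. Therefore $\E[\OPT]\ge\frac14(k\nu-k\nu/4-k\nu/4)=k\nu/8$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

Let $\mathcal E$ be the event that $\sum_a\omega_a(X_{j,a}-\theta_a)>\sqrt{h\Lambda\sum_a\omega_a}$. Consider the modified adversary that presents the zero function in the rounds with $b_t=b$ and $j_b(t)=j$. These rounds are fixed by the schedule, and there are at most $\min\{W,T\}$ of them.

The modified adversary never uses the row $(X_{j,a})_{a\in U_b}$. Against it, given $\theta$ and the played sets, the bits of this row are still independent with means $\theta_a$. Since $\sum_a\omega_a^2\le h\sum_a\omega_a$, Hoeffding's inequality bounds the probability of $\mathcal E$ against the modified adversary by $e^{-2\Lambda}$.

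For fixed $(\theta,X)$, both adversaries are deterministic and $\mathcal E$ is an event about $(S_1,\dots,S_T)$. Apply \eqref{eq:group} and average over $(\theta,X)$. Using $W\eps\le\Lambda/2$, $\delta\le e^{-\Lambda}$ and $\Lambda\ge4\log(2kT)$, we find that against the original adversary
\[
\Pr(\mathcal E)\le e^{\Lambda/2}\big(e^{-2\Lambda}+T\delta\big)\le2Te^{-\Lambda/2}\le\frac1{kT}.
\]
The sum $\sum_a\omega_a(X_{j,a}-\theta_a)$ never exceeds $kT$, so $\mathcal E$ contributes at most $1$ to its expectation. \qed

\subsection{Proof of Lemma~\ref{lem:hedge}}\label{app:hedge}

\emph{Privacy.} Fix the learner's other coins and two neighboring adversaries. View the coordinates of the records, in order of creation, as a sequence of draws. Their values determine every $y_t$ and $S_t$. They therefore determine the two input sequences $(v_t)$ and $(v_t')$, which differ in at most one round.

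Given the earlier draws, the $i$-th draw is Laplace with scale $\tau$ under both adversaries. Let $\Delta_i$ be the difference of the two centers, so that the log-likelihood ratio satisfies $|u_i|\le|\Delta_i|/\tau$. Each round lies in at most $\ell$ dyadic intervals. Hence $|\Delta_i|\le1$ and $\sum_i\Delta_i^2\le\sum_i|\Delta_i|\le2s\ell$.

If $\tau=2s\ell/\eps$, then $\sum_i|u_i|\le\eps$, and the records are $(\eps,0)$-DP. Otherwise $s\ell\ge4L$ and $\tau=4\sqrt{s\ell L}/\eps\ge8L/\eps$. Then $|u_i|\le\eps/(8L)$ and $\sum_i\Delta_i^2/\tau^2\le\eps^2/(8L)$, so Lemma~\ref{lem:comp} applies. The played sets are functions of the records, and averaging over the coins proves privacy.

\emph{Utility.} There are fewer than $2nT$ noise variables. With probability at least $1-1/T$, all have magnitude at most $\tau\log(2nT^2)$. On this event, $\|\widetilde V_t-V_t\|_\infty\le B$ for all $t$, however the inputs were chosen.

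Let $\Phi_t=\sum_ae^{\eta'V_t(a)}$ and $p_t=e^{\eta'V_{t-1}}/\Phi_{t-1}$. On the event above, $p_t\le e^{2\eta'B}y_t/k$ coordinatewise, so
\[
\log\frac{\Phi_t}{\Phi_{t-1}}\le(e^{\eta'}-1)\ip{v_t}{p_t}\le\frac{\eta'e^\xi}k\ip{v_t}{y_t}.
\]
Also $\Phi_0=n$, and Jensen's inequality gives $\log\Phi_T\ge\log k+\eta'\ip{V_T}{\one_O}/k$ whenever $|O|=k$. Summing over $t$,
\[
\ip{V_T}{\one_O}\le e^\xi\sum_t\ip{v_t}{y_t}+\frac{k\log(n/k)}{\eta'}.
\]
Multiplying by $e^{-\xi}\ge1-\xi$ bounds the quantity in the lemma by $k\log(n/k)/\eta'$ on this event. On the complement that quantity is at most $kT$, which adds at most $k$ to the expectation. \qed

\end{document}
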